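# CORANK: The Computational Price of Approximation Error in Online Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recommendation setting of Barsky and Crammer, where a learner displays two items and sees a noisy preference between them. Rewards are linear in $D$ features up to an error $q_t$ on round $t$. With unlimited computation these errors cost only $2Q_T$, where $Q_T=\sum_t q_t$. Known efficient algorithms either pay for the root mean square of the errors or multiply $Q_T$ by a power of $D$. We show that this is a computational barrier, already for three items and i.i.d. rounds. A greedy algorithm pays a constant times the $p$-th power mean of the errors for $p=2$. Doing so in polynomial time for *any* $p<2$ would solve learning parity with noise in dimension $N$ in time $2^{O(N^{2/3})}$. Under a planted constraint satisfaction assumption, we also show that the $\sqrt{TQ_T}$ term in the bound of Barsky and Crammer is optimal among efficient algorithms at horizons $T=D^{2-\varepsilon}$. Both results extend to two-armed linear contextual bandits.

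## 1 Introduction

Suppose that a shop scores products by a linear function of the words in their reviews, and highlights two of them to each customer. The scores are accurate almost always, but badly wrong on a few reviews, say the sarcastic ones. A click is a noisy signal, so the shop cannot tell when its model has failed. How much must such failures cost?

Barsky and Crammer [1] introduced this setting together with the CONQUER algorithms. Up to logarithms and the dependence on problem size, their regret bound is $Q_T+\sqrt{TQ_T}+\sqrt T$. The middle term turns an average error of $\alpha$ into an average regret of $\sqrt\alpha$. It comes from least squares, which charges each error by its square. When the number of items is small, this term is statistically unnecessary, as exhaustive search over linear models removes it. Yet the efficient algorithms that remove it all multiply $Q_T$ by at least $\sqrt D$.

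In this paper we show that squaring the errors is the price of polynomial time. We consider all power means of the errors, from the plain average ($p=1$) to the root mean square ($p=2$). Under the subexponential hardness of learning parity with noise (LPN), a dimension-free guarantee is efficiently achievable *if and only if $p\ge2$*. The lower bound allows any polynomial running time and any polynomial horizon.

The reduction writes an LPN sample as a matrix and reveals only its column span. The mean of the label then depends on the secret through the corank of a random matrix. This function of the corank has only high-rank Fourier coefficients. Nevertheless, for every $p<2$ it is extremely close in $L_p$ to a function with only low-rank ones, and the latter is linear in few features.

We also treat horizons below $D^2$, where we show that the rate $\sqrt{TQ_T}$ itself is optimal. Finally, we discuss bandits with absolute feedback and batch regression, and prove an unconditional lower bound for linear estimators.

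## 2 Problem Setting

On round $t=1,\dots,T$ the algorithm sees $K$ feature vectors $\Phi_{t,m}\in\mathbb R^D$ of norm at most one. (One extra coordinate makes the norms exactly one, as in [1].) Item $m$ has a hidden reward $r(t,m)\in[-1,1]$. The algorithm displays two items $m_t,n_t$, and observes $y_t\in\{\pm1\}$ with mean $\frac12(r(t,m_t)-r(t,n_t))$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_m r(t,m)-\max\{r(t,m_t),r(t,n_t)\}\Big).$$
The first nontrivial case is $K=3$.

An *instance* consists of features and rewards, fixed in advance, and a comparator $u$ with $\|u\|^2\le D$ and $|u^\top\Phi_{t,m}|\le1$. Define
$$q_t=\max_m|r(t,m)-u^\top\Phi_{t,m}|,\qquad Q_{T,p}=T\Big(\frac1T\sum_t q_t^p\Big)^{1/p}.$$
Since $q_t\le 2$, for $1\le p\le2$ we have
$$Q_T=Q_{T,1}\le Q_{T,p}\le Q_{T,2}\le\sqrt{2TQ_T}.$$

Algorithms may be randomized and are told $D$ and $T$. An algorithm is *efficient with $p$-amplification $\Lambda$* if there is a constant $c\ge1$ such that, on every instance with $K=3$ and $D\ge2$, it runs in time $(DT)^c$ and satisfies
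$$\mathrm E R_T\le\Lambda(DT)\,Q_{T,p}+D^cT^{1-1/c}.\tag{1}$$
We do not require the algorithm to maintain a linear model.

In the problem $\mathrm{LPN}(N,\beta)$ we may draw independent samples $(a,b)$, with $a$ uniform in $\mathbb F_2^N$ and $b\in\{\pm1\}$. Either $\mathrm E[b\mid a]=\beta(-1)^{\langle s,a\rangle}$ for a fixed unknown $s$, or $b$ is a fair sign independent of $a$. The task is to decide which, with success probability $2/3$. We take the bias $\beta$ to be a power of $1/2$.

For constant $\beta<1$, the best known time is $2^{O(N/\log N)}$, due to Blum, Kalai and Wasserman [2]. For small $\beta$ their method takes time $2^{\varepsilon N}\beta^{-C(\varepsilon)}$, where $C(\varepsilon)$ grows exponentially in $1/\varepsilon$. No algorithm with a bounded $C(\varepsilon)$ is known.

## 3 Related Work

The regret above is the weak regret of the dueling bandit literature; see [3] for the well-specified contextual case. Bounds under approximation error come in two kinds.

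The first kind is dimension-free in the error term but squares the errors. Reductions to square-loss regression pay $O(\sqrt K\,Q_{T,2})$ [4, 5].

The second kind is linear in the errors but depends on the dimension. Weighted least squares pays $D$ times the total corruption, with absolute feedback [6] or relative feedback [7]. Liu et al. [8] obtain $\sqrt D\,Q_T$ for a fixed action set. The factor $\sqrt D$ is statistically necessary when there are very many actions [9]. Such lower bounds cannot apply to constant $K$, where exponential weights over policies [10] pay only $2Q_T$.

We are not aware of an earlier computational lower bound that explains this split. Amortila et al. [11] avoid amplification of a uniform error by an inefficient method, and raise the question of computation. Chen et al. [12] give efficient robust algorithms when the corrupted rounds are chosen at random. Our errors depend on the features.

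The closest lower bound is that of Diakonikolas, Kong and Stewart [13]. They give statistical query evidence that, in Gaussian regression with an $\alpha$ fraction of outliers, error $o(\sqrt\alpha)$ needs about $D^2$ samples. Our Theorem 3 is a bandit counterpart, and it also matches three moments. It encodes constraints as sparse feature vectors, as in [14]. Our main result, Theorem 2, is different in kind, since no polynomial number of rounds helps.

The idea of approximating a pseudorandom function by a simple one appears in hardness results for agnostic classification [15, 16]. Those results concern the probability of disagreement. Here the errors must be small in magnitude, in norms arbitrarily close to $L_2$, where the problem becomes easy.

The character sum in Lemma 5 is a classical eigenvalue of the bilinear forms scheme [17]. Theorem 4 is a relative of Bourgain's theorem that the uniform approximation function of $L_p$, $p\ne2$, is not polynomial [18]. We do not claim that phenomenon as new.

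## 4 Greedy and Exhaustive Learning

We first record the two upper bounds against which our results should be read. The efficient one is attained by the Greedy + Random variant of CONQUER, which is tested but not analyzed in [1].

> **Algorithm 1 (CNQR-GNR [1]).** Set $w_0=0$ and $A_0=I$. On round $t$:
> 1. Let $\tilde w$ be the projection of $w_{t-1}$, in the norm of $A_{t-1}$, onto $\{w:|w^\top\Phi_{t,m}|\le1\ \forall m\}$.
> 2. Display $m_t=\arg\max_m\tilde w^\top\Phi_{t,m}$ and a uniformly random $n_t\ne m_t$.
> 3. Set $v_t=\frac12(\Phi_{t,m_t}-\Phi_{t,n_t})$ and $A_t=A_{t-1}+v_tv_t^\top$.
> 4. Set $w_t=\tilde w+(y_t-\tilde w^\top v_t)A_t^{-1}v_t$.

**Theorem 1.** *For $T\ge2$, Algorithm 1 satisfies*
$$\mathrm ER_T\le6\sqrt K\,Q_{T,2}+7\sqrt{KDT\ln(1+T)}.$$
*There is also an algorithm, running in time exponential in $D$, that satisfies*
$$\mathrm ER_T\le2Q_T+2+2K\sqrt{2DT\ln(3DT)}.$$

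Both proofs adapt standard arguments [4, 10], and appear in App. A.4.

## 5 Regret Analysis for Efficient Algorithms

We now show that the efficiency of the first algorithm cannot be combined with the error dependence of the second, or with any power mean in between.

The proof has three steps. First, we compute the effect of hiding the basis of an LPN sample (Lemma 5). Next, we approximate the resulting function in $L_p$ by a polynomial in the size of a kernel (Lemma 6). Last, we turn an algorithm with small regret into a statistical test (Lemma 7). The lemmas are in App. A.1, and they are combined in App. A.2.

**Theorem 2 (main result).** *Fix $p\in[1,2)$, and suppose that some algorithm is efficient with $p$-amplification $\Lambda$ and constant $c$.*

*(a) If $\log\Lambda(z)=O((\log z)^{1-\delta})$ for some $\delta\in(0,1]$, then for every constant $\beta$, $\mathrm{LPN}(N,\beta)$ can be solved in time $2^{O(N^{2/(2+\delta)})}$. In particular, a constant $\Lambda$ gives time $2^{O(N^{2/3})}$.*

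*(b) There is a constant $C$, depending only on $c$, with the following property. For every $\varepsilon>0$ there is $\tau=\tau(\varepsilon,p,c)>0$ such that, if $\Lambda(z)=O(z^\tau)$, then $\mathrm{LPN}(N,\beta)$ can be solved for all $\beta$ in time $O(2^{\varepsilon N}\beta^{-C})$.*

Thus, if constant-noise LPN needs time $2^{N^{1-o(1)}}$, the amplification jumps from a constant at $p=2$ to almost polynomial at every $p<2$. If the exponent of $1/\beta$ in algorithms for LPN must grow as $\varepsilon\to0$, then every efficient algorithm amplifies by a positive power of $DT$.

For horizons below $D^2$ we can also identify the dependence on $Q_T$ alone. Let $\pi$ be a distribution on $\{\pm1\}^\ell$ that is invariant under permuting coordinates. A *clause* is a vector $x\in\{0,\pm1\}^d$ supported on a uniformly random set of $\ell$ coordinates. In a *random* clause the signs are uniform. In a clause *planted* at $\xi\in\{\pm1\}^d$, the products $x_i\xi_i$ on the support have law $\pi$.

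**Assumption P.** *Fix $\ell$, $\varepsilon>0$, and such a $\pi$ that has full support and is uniform on every three coordinates. No polynomial-time algorithm distinguishes $O(d^{2-\varepsilon})$ clauses planted at a uniform $\xi$ from as many random clauses, with success probability $2/3$ for all large $d$.*

This is a case of the planted constraint satisfaction conjecture. The corresponding lower bounds are proved for statistical algorithms [19] and for sum-of-squares refutation [20].

**Theorem 3.** *Suppose Assumption P holds. Fix a rational $\varepsilon\in(0,1)$ and a sufficiently large power of four $\ell$, and let $\alpha=1.2/\ell$. For every polynomial-time algorithm and infinitely many $D$, there is a distribution over instances with $K=3$ and $T=\lfloor D^{2-\varepsilon}\rfloor$ such that*
$$\mathrm EQ_T\le\alpha T\qquad\text{and}\qquad \mathrm ER_T\ge10^{-5}\sqrt\alpha\,T.$$

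On these instances Theorem 1 gives regret $O(\sqrt\alpha\,T)$ for Algorithm 1, and $(2\alpha+o(1))T$ for the exhaustive algorithm. So in this regime the $\sqrt{TQ_T}$ term is optimal among efficient algorithms, up to an absolute constant. The proof is in App. A.3.

## 6 Absolute Feedback and Regression

The hardness does not come from relative feedback. By Lemma 7(b), Theorems 2 and 3 hold with the same proofs for ordinary linear contextual bandits with two arms.

Theorem 2 also has a batch version. Consider a learner that receives i.i.d. pairs $(\Psi,b)$, with $r=\mathrm E[b\mid\Psi]$, and runs in time $\mathrm{poly}(D,1/\epsilon)$. Suppose that, with probability $0.9$, it outputs a predictor $h$ such that
$$\mathrm E|h-r|\le\Lambda\min_{\|u\|\le1}\big(\mathrm E|r-u^\top\Psi|^p\big)^{1/p}+\epsilon .$$
For $p=2$, least squares achieves $\Lambda=1$. For $p<2$, any constant $\Lambda$ solves constant-noise LPN in time $2^{O(N^{2/3})}$ (App. A.2).

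For estimators that are linear in the labels, such as kernel ridge regression or least squares with design-dependent weights, no assumption is needed. Below, $\|\cdot\|_p$ is taken under the uniform distribution on the design, and $k_0(p)$ is the constant of Lemma 6.

**Theorem 4.** *Let $p\in[1,2)$, $k\ge k_0(p)$, $M\ge2k$ and $T=2^{M^2}$. There is a subspace $\mathcal V\subset\mathbb R^T$ of dimension $D\le2^{2Mk}$ with the following property. If a matrix $L$ satisfies*
$$\|Lr-r\|_1\le\tfrac12\,2^{(2-p)k^2/8}\min_{f\in\mathcal V}\|r-f\|_p\quad\text{for all }r\in\mathbb R^T,$$
*then the sum of its squared entries is at least $T/16$.*

For fixed $k$ and large $M$, the design has $D^{\Omega(\log D)}$ points. Even so, a linear estimator with bounded amplification retains a constant fraction of the noise variance. The proof is in App. A.5.

## 7 Conclusions and Future Work

We showed that, under the subexponential hardness of LPN, the root mean square is the smallest power mean of the approximation errors that efficient bandit algorithms can pay for without amplification. At horizons below $D^2$, the square root in the CONQUER bound is optimal under Assumption P.

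Two questions remain open. At longer horizons we exclude bounds of the form $T^\tau Q_T^{1-\tau}$ only for small $\tau$, depending on the algorithm's running time and additive term. We do not know whether some $\tau<1/2$ is achievable there. We also do not know the best power of $D$ that can multiply $Q_T$ when $K$ is constant.

## A Supplementary Material

### A.1 Lemmas

For $X\in\mathbb F_2^{M\times M}$ let $j(X)=\dim\ker X$ be its corank. Let $G$ be the group of invertible $M\times M$ matrices. Define
$$\rho_j=\prod_{i=1}^j(1-2^i),\qquad \gamma_j=\prod_{i=1}^j(1-2^{-i})\in[\tfrac14,1].$$
The sequence $\rho_0,\rho_1,\dots$ is $1,-1,3,-21,\dots$, and $|\rho_j|=2^{\binom{j+1}2}\gamma_j$.

**Lemma 5.** *If $B$ is uniform in $G$, then for every $X$,*
$$\mathrm E_B(-1)^{\mathrm{tr}(XB)}=\rho_{j(X)}/\rho_M.$$
*If $X$ is uniform, then $\Pr[j(X)\ge j]\le4\cdot2^{-j^2}$ and $\Pr[j(X)=1]\ge1/8$.*

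*Proof.* The expectation is unchanged when $X$ is multiplied on either side by an invertible matrix. So it equals
$$e(M,h)=\mathrm E(-1)^{B_{11}+\dots+B_{hh}},\qquad h=M-j(X).$$
Let $h\ge1$. If $B_{l1}=1$ for some $l\ge2$, take the least such $l$ and add row $l$ to row 1. This is an involution that flips $B_{11}$ and no other diagonal entry, so these matrices cancel in pairs.

The remaining matrices have first column $(1,0,\dots,0)^\top$. They have total probability $1/(2^M-1)$, and their lower right block is uniform among invertible matrices. Hence $e(M,h)=e(M-1,h-1)/(1-2^M)$. Together with $e(\cdot,0)=1$ this proves the identity.

There are at most $2^{j(M-j)}/\gamma_j$ subspaces of dimension $j$, and each lies in $\ker X$ with probability $2^{-Mj}$. This gives the tail bound. Finally, the first $M-1$ columns are independent with probability at least $1/4$, and the last column then lies in their span with probability $1/2$. ∎

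So $\rho_j$ has size about $2^{j^2/2}$ on an event of probability about $2^{-j^2}$. This is the source of the threshold at $p=2$.

**Lemma 6.** *Let $F(z)=\sum_{i=0}^kc_iz^i$ be the polynomial with $F(2^j)=\rho_j$ for $j=0,\dots,k$. Then $|c_i|\le20(k+1)$. For every $p\in[1,2)$ there is $k_0(p)\ge2$ such that, for $k\ge k_0(p)$, every $M$ and uniform $X$,*
$$\Big(\mathrm E\big|\rho_{j(X)}-F(2^{j(X)})\big|^p\Big)^{1/p}\le2^{-(2-p)k^2/8}.$$

*Proof.* Lagrange's formula gives $F(z)=\sum_{i=0}^k\lambda_i\prod_{l\ne i}(z-2^l)$, where $l$ ranges over $\{0,\dots,k\}$ and $\lambda_i=\rho_i/\prod_{l\neq i}(2^i-2^l)$. We have
$$\prod_{l<i}(2^i-2^l)=2^{i^2}\gamma_i,\qquad\prod_{l>i}(2^l-2^i)=2^{\binom{k+1}2-\binom{i+1}2}\gamma_{k-i}.$$
Therefore
$$|\lambda_i|=2^{\,i-\binom{k+1}2}/\gamma_{k-i},\qquad\sum_i|\lambda_i|\le8\cdot2^{-\binom k2}.$$
The absolute values of the coefficients of $\prod_{l\ne i}(z-2^l)$ sum to $\prod_{l\ne i}(1+2^l)\le5\cdot2^{\binom{k+1}2-i}$. This proves the bound on $c_i$.

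For $j>k$, each factor $2^j-2^l$ lies in $[0,2^j]$. Hence
$$|F(2^j)|\le8\cdot2^{jk-\binom k2}\le8\cdot2^{\binom{j+1}2},$$
where the last step uses $\binom{j+1}2-jk+\binom k2=\binom{j-k+1}2\ge0$. The error is thus zero for $j\le k$, and at most $9\cdot2^{\binom{j+1}2}$ for $j>k$. By Lemma 5,
$$\mathrm E\big|\rho_{j(X)}-F(2^{j(X)})\big|^p\le324\sum_{j>k}2^{-(1-p/2)j^2+j}.$$
For large $k$ the right side is at most $2^{-(2-p)k^2/4}$. Take $p$-th roots and use $1/p\ge1/2$. ∎

To state the last lemma, define a *family* to consist of:

- a distribution over secrets $s$;
- for each $s$, a distribution of inputs $x$ and a function $r_s(x)\in[-1,1]$;
- a feature map $\Psi(x)\in\mathbb R^d$ with $\|\Psi(x)\|\le1$;
- vectors $u_s$ with $\|u_s\|^2\le d$ and $|u_s^\top\Psi(x)|\le1$.

An *example* for $s$ is a pair $(x,b)$ with $b\in\{\pm1\}$ and $\mathrm E[b\mid x]=r_s(x)$. In a *null* example, $b$ is a fair sign independent of $x$.

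**Lemma 7.** *Suppose that for every $s$,*
$$\Pr[r_s(x)\le-\theta]\ge1/8,\qquad\big(\mathrm E|r_s(x)-u_s^\top\Psi(x)|^p\big)^{1/p}\le\zeta .$$

*(a) There is a distribution over instances with $K=3$, $D=3d$ and $\mathrm EQ_{T,p}\le3\zeta T$ that has the following property. If an algorithm has $\mathrm ER_T\le\theta T/4000$, then one run of it converts $T$ independent examples into a statistic $Z\in[-1,1]$ such that*

- *$\mathrm EZ\le-\theta/4000$ if the examples are for a random secret;*
- *$\mathrm EZ=0$ if the examples are null.*

*Apart from that run, the conversion only evaluates $\Psi$, and draws examples and evaluates $r_s$ for secrets of its own.*

*(b) The same holds for two-armed bandits with absolute feedback, with $D=d$.*

*Proof.* (a) Draw independent secrets $s_1,s_2,s_3$. On each round, and for each $m\in\{1,2,3\}$, draw a fresh example $(x_{t,m},b_{t,m})$ for $s_m$. Item $m$ has reward $r_{s_m}(x_{t,m})$. Its feature vector is $\Psi(x_{t,m})$, placed in the $m$-th of three blocks. Take $u=(u_{s_1},u_{s_2},u_{s_3})$. Then $\mathrm Eq_t^p\le3\zeta^p$, and Jensen's inequality gives $\mathrm EQ_{T,p}\le3\zeta T$.

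To compute $Z$, choose $i\in\{1,2,3\}$ uniformly. Use the given examples for item $i$, and generate the other two items from fresh secrets. Answer the pair $(m_t,n_t)$ with $b_{t,m_t}$ or with $-b_{t,n_t}$, according to a fair coin. This feedback has the required mean.

Let $o_t$ be the least item not displayed. Let $\mathcal E_t$ be the event that $o_t=i$ and that both other items have reward at most $-\theta$. We can observe this event, because we know those two secrets. Set
$$Z=\frac1T\sum_tb_{t,i}\mathbf 1[\mathcal E_t].$$
The event $\mathcal E_t$ is determined before any label of round $t$ is used. So $\mathrm EZ=0$ for null examples. For a random secret, we may replace $b_{t,i}$ by $r(t,i)$ in the expectation.

On $\mathcal E_t$ both displayed rewards are at most $-\theta$. Hence $r(t,i)$ is at most $-\theta$ plus the regret of round $t$. Moreover, the three secrets are i.i.d., so $i$ is independent of the instance and of the run. All three rewards are at most $-\theta$ with probability at least $8^{-3}$, and therefore $\Pr[\mathcal E_t]\ge8^{-3}/3$. We conclude that
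$$\mathrm EZ\le-\frac\theta{1536}+\frac{\mathrm ER_T}T\le-\frac\theta{4000}.$$

(b) Use a single secret. Arm $a\in\{\pm1\}$ has features $a\Psi(x_t)$ and returns $ab_t$. Let $a_t$ be the arm pulled, and let $Z=-\frac1T\sum_ta_tb_t$. Its mean is zero for null examples. Otherwise its mean is $-\mathrm E|r_s|+\mathrm ER_T/T\le-\theta/8+\theta/4000$. ∎

### A.2 Proof of Theorem 2

**The family.** Let $k\ge k_0(p)$ and $M\ge2k$ be integers, to be chosen later. Put
$$n=\lceil M^2/k\rceil,\qquad\sigma=\beta\,2^{-2nk}.$$
Then $n\ge2M$ and $M^2\le nk\le2M^2$.

A secret is a matrix $S=[I_M\mid S']\in\mathbb F_2^{M\times n}$ with $S'$ uniform. An input is a uniform $x\in\mathbb F_2^{n\times M}$, and
$$r_S(x)=\sigma\rho_{j(Sx)}.$$
Since $|\rho_M|\le2^{M^2}$, we have $|r_S|\le1$. Since $S$ has full row rank, $Sx$ is uniform. As $\rho_1=-1$, Lemma 5 gives $\Pr[r_S\le-\sigma]\ge1/8$.

**The linear model.** Features are indexed by matrices $Y\in\mathbb F_2^{n\times i}$ with $0\le i\le k$, so $d\le2^{nk+1}$. With $c_i$ from Lemma 6, define
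$$\Psi_Y(x)=2^{-Mk-1}\,\#\{V\in\mathbb F_2^{M\times i}:xV=Y\},\qquad(u_S)_Y=\sigma\,2^{Mk+1}c_i\,\mathbf 1[SY=0].$$
The entries of $\Psi(x)$ are nonnegative and sum to $2^{-Mk-1}\sum_{i\le k}2^{Mi}\le1$, so $\|\Psi(x)\|\le1$. Using $Mk\le nk/2$ and $nk\ge4k^2$, we get
$$\|u_S\|\le\sigma\,2^{Mk+1}\cdot20(k+1)\sqrt d\le57(k+1)2^{-nk}\le1.$$
Exactly $2^{i\,j(Sx)}$ matrices $V\in\mathbb F_2^{M\times i}$ satisfy $SxV=0$. Hence
$$u_S^\top\Psi(x)=\sigma F(2^{j(Sx)}).$$
By Lemma 6, the hypotheses of Lemma 7 hold with $\theta=\sigma$ and $\zeta=\sigma2^{-(2-p)k^2/8}$.

**Examples from LPN.** Suppose $N\le M^3/(2k)$. Then $N\le M(n-M)$. Pad each LPN sample with uniform coordinates to dimension $M(n-M)$. Draw one uniform vector $s_0$, and multiply the label of each padded sample $a$ by $(-1)^{\langle s_0,a\rangle}$. This makes the secret uniform. We may now write the samples as pairs $(a',b')$, with
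$$a'\in\mathbb F_2^{(n-M)\times M},\qquad\mathrm E[b'\mid a']=\beta(-1)^{\mathrm{tr}(S'a')}.$$

For each sample, draw a uniform $a_0\in\mathbb F_2^{M\times M}$ and stack it above $a'$, to form $a\in\mathbb F_2^{n\times M}$. Put $b''=b'(-1)^{\mathrm{tr}\,a_0}$. Then $\mathrm E[b''\mid a]=\beta(-1)^{\mathrm{tr}(Sa)}$.

Now draw a fresh uniform $B\in G$, set $x=aB^{-1}$, and discard $B$. The matrix $x$ is uniform and independent of $B$. By Lemma 5,
$$\mathrm E[b''\mid x]=\beta\,\mathrm E_B(-1)^{\mathrm{tr}(SxB)}=\beta\rho_{j(Sx)}/\rho_M.$$
Finally, let $b$ be $b''$ times an independent sign with mean $2^{-2nk}\rho_M\in[-1,1]$. Then $(x,b)$ is an example for $S$. If the original labels were fair and independent, the same steps produce null examples.

**The test.** Suppose an efficient algorithm satisfies (1). Choose $T=\lceil(8000D^c/\sigma)^c\rceil$, so that $D^cT^{1-1/c}\le\sigma T/8000$. Averaging (1) over the instances of Lemma 7 gives $\mathrm ER_T\le\sigma T/4000$, provided that
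$$\Lambda(DT)\le2^{(2-p)k^2/8}/24000.\tag{2}$$
Compute $Z$ on $O(\sigma^{-2})$ independent batches, each with its own $s_0$, and compare the average with $-\sigma/8000$. By Hoeffding's inequality, this solves $\mathrm{LPN}(N,\beta)$. For a constant $C$ depending only on $c$,
$$DT\ \text{ and the total running time are at most }\ (2^{M^2}/\beta)^{C}.\tag{3}$$

**Part (a).** For constant $\beta$, (3) gives $\log\Lambda(DT)=O(M^{2-2\delta})$. So (2) holds with $k=\lceil C'M^{1-\delta}\rceil$, for a large constant $C'\ge k_0(p)$. For large $M$ this choice satisfies $M\ge2k$. The condition $N\le M^3/(2k)$ holds with $M=O(N^{1/(2+\delta)})$. The running time is then $2^{O(M^2)}=2^{O(N^{2/(2+\delta)})}$.

**Part (b).** If $\beta<2^{-N}$, exhaustive search takes time $\beta^{-O(1)}$. So assume $\beta\ge2^{-N}$. Fix an integer $m\ge\max\{2,3C/\varepsilon\}$, and take
$$M=\lceil\sqrt{2N/m}\,\rceil,\qquad k=\lfloor M/m\rfloor.$$
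Then $N\le mM^2/2\le M^3/(2k)$. For large $N$ we also have $M^2\le3N/m$ and $k\ge\max\{k_0(p),M/(2m)\}$.

By (3), the running time is at most $2^{\varepsilon N}\beta^{-C}$, and $\log_2(DT)\le CmM^2$. With $\tau=(2-p)/(40Cm^3)$,
$$\log_2\Lambda(DT)\le\frac{(2-p)M^2}{40m^2}+O(1),\qquad\text{while}\qquad\frac{(2-p)k^2}8\ge\frac{(2-p)M^2}{32m^2}.$$
So (2) holds for large $N$. ∎

**The batch version.** The features determine the column span of $x$, and hence $r_S(x)$. Run the learner of Section 6 on the pairs $(\Psi(x),b)$, with $\epsilon=\sigma/8$ and a constant $k$ such that $\Lambda\zeta\le\sigma/8$. Since $|r_S|\ge\sigma$ everywhere, a successful output satisfies
$$\mathrm E[b\,\mathrm{sign}(h)]\ge\mathrm E|r_S|-2\,\mathrm E|h-r_S|\ge\sigma/2.$$
This correlation is zero for null examples, and $O(\sigma^{-2})$ fresh examples tell the two cases apart. Taking $M=O(N^{1/3})$ gives the claim.

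### A.3 Proof of Theorem 3

For $v\in\{\pm1\}^\ell$ write $z=\sum_iv_i$. Let $P$ be the following mixture:

- with probability $1/2$, $v$ is uniform;
- with probability $1/\ell$, $v$ is uniform subject to $|z|=\ell/2$;
- with probability $1/(4\ell)$, $v$ is uniform subject to $|z|=\ell$;
- otherwise, $v$ is uniform subject to $z=0$.

Under $P$ the sum $z$ is symmetric, $\mathrm Ez^2=\ell$, and $\kappa=\mathrm Ez^4/\ell^3$ lies in $[0,1]$. Write $\omega_1=P(|z|=\ell/2)\ge1/\ell$ and $\omega_2=P(|z|=\ell)\ge1/(4\ell)$. With $\mu=\frac43(1-\kappa)$, define
$$e(z)=\mathrm{sign}(z)\Big(\frac{2\mu}{\omega_1\ell}\mathbf 1[|z|=\ell/2]+\frac{1-\mu}{\omega_2\ell}\mathbf 1[|z|=\ell]\Big),\qquad r(z)=\frac{z/\ell-e(z)}{10}.$$
Then $|e|\le4$, $|r|\le1/2$ and $\mathrm E|e|\le4/\ell$. Moreover,
$$\mathrm E[ez]=1=\mathrm E[z^2/\ell],\qquad\mathrm E[ez^3]=\ell^2(1-\tfrac34\mu)=\mathrm E[z^4/\ell].$$
As $r$ is odd, it is therefore orthogonal to $1,z,z^2,z^3$ under $P$.

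It follows that $\pi=(1+r)P$ is a permutation-invariant distribution with full support. Under $\pi$, the first three moments of $z$ are $0,\ell,0$. By permutation invariance, these moments force $\mathrm E_\pi v_1=\mathrm E_\pi v_1v_2=\mathrm E_\pi v_1v_2v_3=0$. So Assumption P applies to $\pi$.

Given a clause $x'$, draw a fair sign $b$ and output $(x,b)=(bx',b)$. Random clauses yield null examples. For a clause planted at $\xi$, let $v$ be the pattern of products $x_i\xi_i$ on the support. Then $(v,b)$ has law
$$\tfrac12\pi(bv)=\tfrac12P(v)\big(1+b\,r(z)\big).$$
So $v$ has law $P$, and $\mathrm E[b\mid x]=r(\langle\xi,x\rangle)$.

Take $\Psi(x)=x/\sqrt\ell$ and $u_\xi=\xi/(10\sqrt\ell)$. The mean approximation error is at most $\zeta=0.4/\ell$. When $-\ell/2<z\le-\sqrt\ell/2$, we have $r\le-\theta$ with $\theta=1/(20\sqrt\ell)$. By the central limit theorem, for large $\ell$ this event has uniform probability at least $1/4$. Its probability under $P$ is then at least $1/8$.

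Lemma 7 with $p=1$ now gives instances with $\mathrm EQ_T\le\alpha T$. Suppose a polynomial-time algorithm had $\mathrm ER_T\le\theta T/4000$ on them for all large $d$. Compute $Z$ on $O(\ell)$ batches. In each batch, multiply all clauses coordinatewise by one fresh uniform sign vector, so that the batches have independent uniform secrets. The average of $Z$ distinguishes planted from random clauses using $O(\ell T)=O(d^{2-\varepsilon})$ clauses, which contradicts Assumption P. Hence, for infinitely many $d$,
$$\mathrm ER_T>\frac T{80000\sqrt\ell}\ge10^{-5}\sqrt\alpha\,T.\qquad∎$$

### A.4 Proof of Theorem 1

**Algorithm 1.** Let $\Delta_t=(u-\tilde w)^\top v_t$, where $\tilde w$ is the projected vector of round $t$. Expanding the update gives
$$\|u-w_t\|_{A_t}^2=\|u-\tilde w\|_{A_{t-1}}^2+\Delta_t^2-2(y_t-\tilde w^\top v_t)\Delta_t+(y_t-\tilde w^\top v_t)^2\,v_t^\top A_t^{-1}v_t.$$
The projection does not increase the distance to $u$, and it ensures $|y_t-\tilde w^\top v_t|\le2$. Given the past and the displayed pair, the mean of $y_t-\tilde w^\top v_t$ is within $q_t$ of $\Delta_t$. So the two middle terms have conditional mean at most
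$$-\Delta_t^2+2q_t|\Delta_t|\le-\tfrac12\Delta_t^2+2q_t^2.$$
Sum over $t$, using $\|u\|^2\le D$ and $\sum_tv_t^\top A_t^{-1}v_t\le\ln\det A_T\le D\ln(1+T)$. We obtain
$$\mathrm E\sum_t\Delta_t^2\le4\sum_tq_t^2+10D\ln(1+T).$$

Let $m^\star$ be the best item of round $t$. Since $m_t$ is greedy, the regret of the round is at most $2q_t+(u-\tilde w)^\top(\Phi_{t,m^\star}-\Phi_{t,m_t})$. If $m^\star\ne m_t$, then $n_t=m^\star$ with probability at least $1/K$. So the regret of the round is at most $2q_t+2\sqrt{K\,\mathrm E[\Delta_t^2\mid\text{past}]}$. The Cauchy–Schwarz inequality and $Q_T\le Q_{T,2}$ give the first bound.

**The exhaustive algorithm.** Take a $1/T$-net of the ball of radius $\sqrt D$, with at most $(3DT)^D$ points. Each point is an expert that recommends its highest-scoring item. Draw $m_t$ by exponential weights over the experts, and draw $n_t\ne m_t$ uniformly. Give item $i$ the gain $-2(K-1)y_t\mathbf 1[i=n_t]$.

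Conditionally on the past and on $m_t$, this gain has mean $r(t,i)-r(t,m_t)$. So the weighted average gain of the experts has mean zero. Gains lie in $[-2K,2K]$, so exponential weights has regret at most $2K\sqrt{2TD\ln(3DT)}$ against each expert. The expert nearest to $u$ loses at most $2q_t+2/T$ to the best item on round $t$. Taking expectations gives the second bound. ∎

### A.5 Proof of Theorem 4

Index the design by $X\in\mathbb F_2^{M\times M}$, with $\langle f,h\rangle=\mathrm E_Xf(X)h(X)$. Let $\mathcal V$ be spanned by the indicators $\mathbf 1[XV=Y]$, for $V,Y\in\mathbb F_2^{M\times k}$. This space is translation invariant. It contains $2^{i\,j(X)}$ for every $i\le k$, and hence it contains $F(2^{j(X)})$.

Let $g(X)=\rho_{j(X)}$ and $h=\mathrm{sign}(g)$, and write $g_W,h_W$ for their translates by $W$. By Lemma 6 and the hypothesis, $\|Lg_W-g_W\|_1\le1/2$ for every $W$. Since $\|g\|_1\ge1$,
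$$\mathrm E_W\langle Lg_W,h_W\rangle\ge\|g\|_1-\tfrac12\ge\tfrac12\|g\|_1.$$

Expand in the characters $\chi_B(X)=(-1)^{\mathrm{tr}(XB)}$. The left side becomes $\sum_B\hat g(B)\hat h(B)\langle L\chi_B,\chi_B\rangle$. By Lemma 5, $\hat g(B)=\rho_M/|G|$ for $B\in G$, and $\hat g(B)=0$ otherwise. Since $h$ depends only on the rank, $\hat h$ is constant on $G$. Parseval's identity for $\langle g,h\rangle=\|g\|_1$ shows that this constant is $\|g\|_1/\rho_M$. Therefore
$$\sum_{B\in G}\langle L\chi_B,\chi_B\rangle\ge|G|/2.$$
By the Cauchy–Schwarz inequality, the squared Frobenius norm of $L$ is at least $|G|/4=\gamma_MT/4\ge T/16$. ∎
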